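\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\sd}{\,\triangle\,}

\title{Label Bias Meets Label Budgets:\\ The Query Complexity of Active Learning from\\ Positive and Unlabeled Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning saves labels by choosing which individuals to assess, but the assessments it pays for may be biased. We consider the case in which a qualified individual is recorded as qualified only with an unknown probability $\beta$, also known as active learning from positive and unlabeled examples. The best existing query bound is quadratic both in the disagreement coefficient $\theta$ and in the inverse of the qualification rate, and it has been open whether these costs are necessary. We show that they are not. A learner built on selection rates and true positive rates, which this bias leaves intact, matches the classical bound for unbiased labels up to a factor $O(1/\beta)$. It needs no knowledge of $\theta$, $\beta$, or the qualification rate, provided the latter is at least twice the target error. More generally, for every class and feature distribution, the optimal number of queries is of order between $\Lambda/\beta$ and $(\Lambda\log\Lambda)/\beta$, where $\Lambda$ is the optimum with unbiased labels, and both ends are attained. Reaching this optimum can require an unlabeled pool that is doubly exponential in the VC dimension $d$. For pool sizes from polynomial up to $\exp(2^{d/4})$, the worst-case cost is larger by a factor of $d$, up to logarithms.
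\end{abstract}

\section{Introduction}\label{sec:intro}

In hiring, lending, and medical screening, features are often cheap to collect while labels require a costly assessment. Active learning addresses this by letting the learner choose whom to assess, and it can reduce the number of labels exponentially \citep{cohn94,hanneke14}. However, an assessor may overlook individuals who are in fact qualified. A positive record can then be trusted, while a negative record cannot. Learning from such records by adaptive queries is called \emph{active learning from positive and unlabeled (PU) examples}.

\citet{mansouri26} gave the first query bound for this problem. Let $\beta$ be the probability that a qualified individual is recognized, $\alpha$ the qualification rate, $d$ the VC dimension, and $\theta$ the disagreement coefficient. When $\alpha$ and $\beta$ are unknown, their algorithm reaches error $\epsilon$ with probability $1-\delta$ using
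\begin{equation}\label{eq:prior}
O\!\left(\frac{\theta^2\ln\frac1\epsilon\,\big(d\ln\theta+\ln\ln\frac1\epsilon+\ln\frac1\delta\big)}{\beta}+\frac{\theta\big(d\ln\frac\theta\alpha+\ln\frac1\delta\big)}{\alpha^2\beta}\right)
\end{equation}
queries. As they point out, this exceeds the classical bound for unbiased labels by a factor $\theta$, apart from the dependence on $\alpha$ and $\beta$. The second term can even exceed the cost of passive learning. To our knowledge no lower bound was available, so it has remained open how much this bias really costs an active learner.

\emph{We answer this question by asking which statistics of the data the bias actually changes.} This approach comes from \citet{liao23}, who used it to explain why some fairness criteria survive labeling errors. They show that flipping the labels of qualified individuals preserves every selection rate and every true positive rate, and multiplies the qualification rate by $\beta$. We use the preserved statistics to learn, and the rescaled one to decide when to stop. Our main lower bound constructs a problem in which a learner with a limited pool can observe nothing useful except the rescaled statistic.

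\paragraph{Overview of findings and contributions.} We consider a firm that observes the features of a pool of agents, queries some of their recorded labels, and outputs an accept/reject rule.

\emph{(1) The quadratic costs can be removed.} When $\alpha\ge2\epsilon$, we replace $\theta^2$ by $\theta$ in \eqref{eq:prior} and delete the second term (Corollary~\ref{cor:main}). The firm needs to know none of $\alpha,\beta,\theta$, and its pool has the size used by passive learning. The resulting dependence $\theta d/\beta$ is necessary (Proposition~\ref{prop:tight}).

\emph{(2) The optimal number of queries, for every class and distribution.} If $\Lambda$ queries are optimal with unbiased labels, then order $\Lambda/\beta$ are necessary and order $(\Lambda\log\Lambda)/\beta$ are sufficient with biased labels (Corollary~\ref{cor:opt}). Neither bound can be improved in general.

\emph{(3) The optimum can require a doubly exponential pool.} The upper bound in (2) uses a pool that is doubly exponential in $d$. A polynomial pool suffices at the price of a further factor $\tilde O(d)$ in queries (Proposition~\ref{prop:poly}). A factor $\tilde\Omega(d)$ is unavoidable for all pools of size up to $\exp(2^{d/4})$, even if $\beta$ is known (Proposition~\ref{prop:sep}).

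\emph{(4) Group-dependent bias can have an exponential cost.} With such pools, if each group has a rate of either $\beta$ or $2\beta$, a problem that takes $\tilde O(\log d)$ unbiased queries can take $\Omega(d/\beta)$ biased ones (Proposition~\ref{prop:sep}).

\paragraph{Related work.} Passive PU learning goes back to \citet{denis98}. Sample bounds appear in \citet{liu02}, \citet{simon14}, and \citet{mansouri25}. In algorithmic fairness, \citet{blum20} and \citet{liao23} use the invariance of true positive rates to study constrained classifiers trained on a given biased dataset. Queries play no role in these works.

The work closest to ours is \citet{mansouri26}. Their algorithm, like our first one, applies the passive rule of \citet{liu02} inside a shrinking disagreement region. Ours differs in how a round is sized and in how $\beta$ is found, which removes the two quadratic costs. Our other upper bounds adapt two known techniques to one-sided bias of any strength. One is the use of similar points in place of repeated queries \citep{hanneke15}, and the other is the splitting argument of \citet{dasgupta05}. We are not aware of an earlier lower bound showing that noise can force a doubly exponential pool. Appendix~\ref{app:related} gives further attributions.

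\section{Problem Setting}\label{sec:model}

We describe in turn the agents, the firm, and the bias. Appendix~\ref{app:notation} lists the notation.

\paragraph{The agents.} Agents have independent features $x\in\mathcal X$ with distribution $D$. We identify a decision rule $h:\mathcal X\to\{0,1\}$ with the set it accepts, so that $D(h)$ is its \emph{selection rate}. Each agent has a hidden qualification state $y\in\{0,1\}$.

\begin{assumption}\label{ass:real}
There is a rule $h^*$ with $y=h^*(x)$ in a known class $\HH$ of finite VC dimension $d\ge1$. The class satisfies the usual measurability conditions.
\end{assumption}

The qualification rate is $\alpha=D(h^*)$, and the error of a rule $h$ is $D(h\sd h^*)$. Throughout, $\epsilon,\delta\in(0,\frac12]$. For $V\subseteq\HH$, let $\DIS(V)$ be the set of features on which two rules in $V$ disagree, and let $B(h,r)=\{h'\in\HH:D(h\sd h')\le r\}$. The disagreement coefficient \citep{hanneke07} is
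\[
\theta=\max\Big\{1,\ \sup_{h\in\HH,\ r>\epsilon}\frac{D(\DIS(B(h,r)))}{r}\Big\}.
\]
In \eqref{eq:prior} the supremum is taken over all $r>0$, which can only increase it.

\paragraph{The firm.} The firm draws a \emph{pool} of agents and observes their features. It adaptively \emph{queries} agents to see their recorded labels, and then outputs a rule, not necessarily in $\HH$. We call its (possibly randomized) strategy a learner. A learner ``with $n$ queries'' makes at most $n$ queries whatever the answers are.

\paragraph{Labeling biases.} Each agent has an independent variable $\xi$, uniform on $[0,1]$, and the recorded label
\[
\hat y=y\cdot\mathbf 1(\xi\le\beta(x)).
\]
Querying an agent a second time returns the same record. We consider two forms of bias.

\textbf{1. Uniform bias,} in which $\beta(x)=\beta\in(0,1]$ for all $x$. For atomless $D$, this is the model of \citet{mansouri26}. The instances in our lower bounds become atomless when an irrelevant uniform coordinate is appended to $x$, which does not affect the proofs.

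\textbf{2. Feature-dependent bias,} in which $\beta(\cdot)$ is an unknown function with $\beta(x)\ge\beta>0$. This includes uniform bias, as well as rates that differ across groups.

As a benchmark, let $\Lambda_\beta(\epsilon,\delta)$ be the least $n$ such that some learner with $n$ queries and a finite pool has error at most $\epsilon$ with probability at least $1-\delta$, for every $h^*\in\HH$, under uniform bias $\beta$. This learner may know $D$ and $\beta$. We write $\Lambda=\Lambda_1$ for the optimum with unbiased labels.

\section{Analytical Results}\label{sec:results}

We first record how the bias acts on the statistics available to the firm. Proofs are deferred to Appendix~\ref{app:proofs}.

\begin{lemma}[Statistics under labeling bias]\label{lem:stats}
Let the bias be uniform, and let $R\subseteq\mathcal X$ satisfy $D(R\cap h^*)>0$. For every rule $h$,

(i) $\PP(x\in h\mid x\in R,\hat y=1)=\PP(x\in h\mid x\in R,y=1)$;

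(ii) $\PP(\hat y=1\mid x\in R)=\beta\,\PP(y=1\mid x\in R)$.

\noindent Moreover, regardless of the bias, for every distribution $\mu$ on $\mathcal X$,

(iii) if $\mu(h)\le\mu(h^*)$, then $\mu(h\sd h^*)\le2\mu(h^*\setminus h)$.
\end{lemma}

Parts (i) and (ii) are the observations of \citet{liao23}, restricted to a region that the firm chooses. Part (iii) is standard in PU learning. It says that a low selection rate and a high true positive rate together imply a low error, so the firm never needs to estimate a false positive rate.

The next lemma shows that a factor $1/\beta$ is lost on every problem.

\begin{lemma}[Adding bias]\label{lem:thin}
Let $\lambda\in(0,1]$. For every learner with $n$ queries, there is a learner with the same pool and at most $\lambda n/\delta$ queries such that the following holds for all $D$, $h^*$, and $\beta(\cdot)$. The output of the second learner under rates $\beta(\cdot)$ can be coupled to equal the output of the first under rates $\lambda\beta(\cdot)$ with probability at least $1-\delta$.
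\end{lemma}

\subsection{Learning from the Robust Statistics}\label{sec:robust}

We start by giving the firm a guess $b\in(0,1]$ for $\beta$. In each round it queries the region on which its remaining rules disagree. Among the rules that accept every recorded positive, it takes one with the lowest selection rate, and it discards the rules far from that one.

\begin{proposition}\label{prop:cal}
Under feature-dependent bias, there is a procedure with inputs $\HH,b,\epsilon,\delta$ such that:

(i) If $b\le\beta$, its error is at most $\epsilon$ with probability at least $1-\delta$.

(ii) For every $b$, with probability at least $1-b\delta$ it makes at most $Q/b$ queries, where
\[
Q=O\Big(\theta\ln\tfrac1\epsilon\,\Big(d\ln(2\theta)+\ln\tfrac{\ln(1/\epsilon)}{\delta}\Big)\Big).
\]

(iii) Its pool has $O\big((d\ln\frac1\epsilon+\ln\frac1\delta)/(b\epsilon)\big)$ agents.
\end{proposition}

The saving over \eqref{eq:prior} has a simple explanation. The earlier algorithm sizes a round so as to collect about $\theta d$ recorded positives, while only a $1/\theta$ fraction of the queried region is guaranteed to be qualified. But when few agents in the region are qualified, a correspondingly lower true positive rate is enough in Lemma~\ref{lem:stats}(iii). The two effects cancel.

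We next remove the guess. By Lemma~\ref{lem:stats}(ii), the fraction of recorded positives is at most $\beta$ in every region, and it is at least $\beta/2$ among the agents accepted by an accurate rule. The firm can therefore use its own output to audit its guess.

\begin{proposition}\label{prop:audit}
Let the bias be uniform, let $\alpha>0$, and put $\delta'=\delta/11$. Suppose that a procedure with guess $b$ makes at most $Q/b$ queries with probability at least $1-b\delta'$, and has error at most $\epsilon$ with probability at least $1-\delta'$ whenever $b\le\beta$. Then there is a learner that knows none of $\alpha,\beta,Q$ and that, with probability at least $1-\delta$, stops with error at most $\epsilon$ after

(i) $O\big((Q+\ln\frac1\delta)/\beta\big)$ queries, if $\alpha\ge2\epsilon$;

(ii) $O\big((Q+\ln\frac1\delta)/(\alpha\beta)\big)$ queries, if $\alpha<2\epsilon$.
\end{proposition}

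\begin{corollary}\label{cor:main}
There is a learner with inputs $\HH,\epsilon,\delta$ only such that, under uniform bias and for $\alpha\ge2\epsilon$, with probability at least $1-\delta$ it has error at most $\epsilon$, makes
\[
O\!\left(\frac{\theta\ln\frac1\epsilon\,\big(d\ln(2\theta)+\ln\frac{\ln(1/\epsilon)}{\delta}\big)}{\beta}\right)
\]
queries, and uses a pool of $O\big((d\ln\frac1\epsilon+\ln\frac1\delta)/(\beta\epsilon)\big)$ agents.
\end{corollary}

This is the classical bound for the algorithm of \citet{cohn94} with unbiased labels \citep[see][]{hanneke14}, divided by $\beta$. When $\alpha<2\epsilon$, rejecting everyone already has error below $2\epsilon$, and the difficulty lies in certifying this. In that case the bound of Proposition~\ref{prop:audit}(ii) is still at most a constant times the second term of \eqref{eq:prior}.

\subsection{Impacts of Labeling Bias on the Optimal Number of Queries}\label{sec:opt}

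Disagreement-based learners are not always optimal, even with unbiased labels. We now show that every learner for unbiased labels can be made to tolerate the bias.

\begin{proposition}\label{prop:twins}
Let $A$ be a learner with $n\ge1$ queries and a pool of $m\ge n$ agents, and let $b\in(0,1]$. There is a learner with $n\lceil\ln(4n/\delta)/b\rceil$ queries and a pool of $(2m/(b\delta))^{2^{O(d)}}$ agents with the following property. For every $D$, every $h^*\in\HH$, and every feature-dependent bias with $\beta\ge b$, its output can be coupled to equal the output of $A$ on unbiased labels with probability at least $1-\delta$.
\end{proposition}

\begin{corollary}\label{cor:opt}
For every $\HH$, $D$, $\beta$, and $\delta\le\frac14$, if $n=\Lambda(\epsilon,\delta/2)\ge1$, then
\[
\frac{\delta\,\Lambda(\epsilon,2\delta)}{\beta}\ \le\ \Lambda_\beta(\epsilon,\delta)\ \le\ n\Big\lceil\frac{\ln(8n/\delta)}{\beta}\Big\rceil .
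\]
If $\beta$ is unknown and $\alpha\ge2\epsilon$, then $O(n'\ln(n'/\delta)/\beta)$ queries suffice with probability at least $1-\delta$, where $n'=\Lambda(\epsilon,\delta/22)$.
\end{corollary}

At a fixed confidence level, the bias therefore costs a factor $1/\beta$ and at most one logarithm. The reductions do not use $D$, so the same comparison holds for the worst case over any family of distributions. Both ends of the range occur.

\begin{proposition}\label{prop:tight}
(i) For all integers $d\ge8$ and $q\ge16$, there is an instance with VC dimension $d$ and $\theta=4q$ on which $\Lambda_\beta(\epsilon,\frac14)=\Theta(\theta d/\beta)$ for every $\beta\in(0,1]$.

(ii) For all large $d$, there is an instance on which $\Lambda(\epsilon,\frac14)\le d$ and $\Lambda_\beta(\epsilon,\frac14)=\Omega((d\ln d)/\beta)$ for every $\beta\le\frac12$.
\end{proposition}

\subsection{Impacts of the Pool Size}\label{sec:pool}

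The learner in Proposition~\ref{prop:twins} searches a very large pool for agents who are almost certain to share a qualification state. The next result avoids this search.

\begin{proposition}\label{prop:poly}
Suppose that, under $D$ and with unbiased labels, some learner with $n\ge1$ queries and a pool of $m\ge n$ agents has error at most $\epsilon$ with probability at least $\frac23$ for every $h^*\in\HH$. Let $b\le\beta$ and $P=2md/(b\epsilon\delta)$. Under feature-dependent bias, there is a learner with $O(nd\ln(P)/b)$ queries and a pool of $P^{O(1)}$ agents whose error is at most $12\epsilon$ with probability at least $1-\delta$.
\end{proposition}

One might expect the extra factor $d$ to disappear once the pool is exponential in $d$. It persists until the pool is doubly exponential.

\begin{proposition}\label{prop:sep}
For infinitely many $d$, there are a class $\HH$ of VC dimension $d$, an accuracy $\epsilon=\Theta(d^{-2})$, and distributions $D_1,D_2$ with the following properties. With unbiased labels and a pool of $d^{O(1)}$ agents, error $\epsilon$ is attained with probability $\frac9{10}$ using $O(d\ln d\ln\ln d)$ queries under $D_1$, and $O(\ln d\ln\ln d)$ queries under $D_2$. In contrast, consider any learner that knows the distribution, has a pool of at most $\exp(2^{d/4})$ agents, and attains error $12\epsilon$ with probability at least $\frac12$ for every $h^*\in\HH$.

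(i) Under $D_1$ and a known uniform bias $\beta\le\frac34$, it needs $\Omega(d^2/\beta)$ queries.

(ii) Under $D_2$, if each of $O(\ln d)$ known groups has an unknown rate in $\{\beta,2\beta\}$ with $\beta\le\frac38$, it needs $\Omega(d/\beta)$ queries.
\end{proposition}

In the construction, the correct rule is determined by which of a few small groups contain unqualified agents. With unbiased labels, a single negative label settles this for a group. With biased labels a negative record proves nothing, and we show that no choice of agents from the pool reveals a useful correlation between records. The firm is left with the recorded qualification rate of each group. In (i) it must detect a change of order $1/d$ in this rate, and in (ii) the bias hides the change entirely.

For $\beta=\frac34$, uniform bias is a special case of Massart noise at rate $\frac14$. Part (i) therefore also applies to ordinary noisy active learning. Any general reduction from Massart noise to unbiased labels with polylogarithmic query overhead needs a doubly exponential pool.

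\section{Illustrative Examples}\label{sec:examples}

We evaluate the bounds on two standard problems, at constant confidence and for small $\epsilon$.

\paragraph{Threshold rules.} For thresholds on a one-dimensional score, $d=1$ and $\theta\le2$. When $\alpha=2\epsilon$, the bound \eqref{eq:prior} is of order at least $1/(\beta\epsilon^2)$. Corollary~\ref{cor:main} gives $O(\ln\frac1\epsilon\ln\ln\frac1\epsilon/\beta)$. The exponential savings of active learning thus survive when qualified agents are rare.

\paragraph{Linear rules.} For homogeneous halfspaces under the uniform distribution on the sphere, $\theta=\Theta(\sqrt d)$ \citep{hanneke07}. With unbiased labels, $O((d+\ln\ln\frac1\epsilon)\ln\frac1\epsilon)$ queries suffice \citep{balcan13}. Omitting factors $\ln d$ and $\ln\ln\frac1\epsilon$, the bounds compare as follows.

\begin{center}
\begin{tabular}{ccc}
\toprule
Bound \eqref{eq:prior} & Corollary~\ref{cor:main} & Corollary~\ref{cor:opt}\\
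\midrule
$d^2\ln(1/\epsilon)/\beta$ & $d^{3/2}\ln(1/\epsilon)/\beta$ & $d\ln(1/\epsilon)/\beta$\\
\bottomrule
\end{tabular}
\end{center}

The last entry is optimal. There are $(1/\epsilon)^{\Omega(d)}$ halfspaces at pairwise distance above $2\epsilon$, and each query returns one bit. Hence $\Lambda=\Omega(d\ln\frac1\epsilon)$, and the lower bound in Corollary~\ref{cor:opt} applies.

\section{Conclusion}\label{sec:conclusion}

We determined the query complexity of realizable active PU learning, for every class and distribution, up to a logarithmic factor that is sometimes necessary. A firm that learns from selection rates and true positive rates, and audits its guess of the bias on the agents it accepts, pays only a factor $O(1/\beta)$ over the classical disagreement bound. Matching the best possible learner for unbiased labels is more demanding. In the worst case it requires either a doubly exponential pool or about $d$ times more queries. Appendix~\ref{app:discussion} describes what remains open.

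\begin{thebibliography}{99}\small
\bibitem[Assouad(1983)]{assouad83} P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33(3), 1983.
\bibitem[Balcan and Long(2013)]{balcan13} M.-F.~Balcan and P.~Long. Active and passive learning of linear separators under log-concave distributions. In \emph{COLT}, 2013.
\bibitem[Blum and Stangl(2020)]{blum20} A.~Blum and K.~Stangl. Recovering from biased data: Can fairness constraints improve accuracy? In \emph{FORC}, 2020.
\bibitem[Cohn et~al.(1994)]{cohn94} D.~Cohn, L.~Atlas, and R.~Ladner. Improving generalization with active learning. \emph{Machine Learning}, 15(2), 1994.
\bibitem[Dasgupta(2005)]{dasgupta05} S.~Dasgupta. Coarse sample complexity bounds for active learning. In \emph{NIPS}, 2005.
\bibitem[Denis(1998)]{denis98} F.~Denis. PAC learning from positive statistical queries. In \emph{ALT}, 1998.
\bibitem[Elkan and Noto(2008)]{elkan08} C.~Elkan and K.~Noto. Learning classifiers from only positive and unlabeled data. In \emph{KDD}, 2008.
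\bibitem[Feige et~al.(1994)]{feige94} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM Journal on Computing}, 23(5), 1994.
\bibitem[Hanashiro et~al.(2026)]{hanashiro26} R.~Hanashiro, A.~Shetty, and P.~Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.
\bibitem[Hanneke(2007)]{hanneke07} S.~Hanneke. A bound on the label complexity of agnostic active learning. In \emph{ICML}, 2007.
\bibitem[Hanneke(2014)]{hanneke14} S.~Hanneke. Theory of disagreement-based active learning. \emph{Foundations and Trends in Machine Learning}, 7(2--3), 2014.
\bibitem[Hanneke and Yang(2015)]{hanneke15} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{JMLR}, 16, 2015.
\bibitem[Haussler(1992)]{haussler92} D.~Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Information and Computation}, 100(1), 1992.
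\bibitem[K\"a\"ari\"ainen(2006)]{kaariainen06} M.~K\"a\"ari\"ainen. Active learning in the non-realizable case. In \emph{ALT}, 2006.
\bibitem[Liao and Naghizadeh(2023)]{liao23} Y.~Liao and P.~Naghizadeh. Social bias meets data bias: The impacts of labeling and measurement errors on fairness criteria. In \emph{AAAI}, 2023. arXiv:2206.00137.
\bibitem[Liu et~al.(2002)]{liu02} B.~Liu, W.~S.~Lee, P.~S.~Yu, and X.~Li. Partially supervised classification of text documents. In \emph{ICML}, 2002.
\bibitem[Mansouri and Ben-David(2025)]{mansouri25} F.~Mansouri and S.~Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354, 2025.
\bibitem[Mansouri et~al.(2026)]{mansouri26} F.~Mansouri, S.~Zilles, and S.~Ben-David. Active learning from positive and unlabeled examples. arXiv:2602.02081, 2026.
\bibitem[Maurer(2003)]{maurer03} A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(1), 2003.
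\bibitem[Price and Zhou(2023)]{price23} E.~Price and Y.~Zhou. A competitive algorithm for agnostic active learning. In \emph{NeurIPS}, 2023.
\bibitem[Simon(2014)]{simon14} H.~U.~Simon. PAC-learning in the presence of one-sided classification noise. \emph{Annals of Mathematics and Artificial Intelligence}, 71(4), 2014.
\bibitem[Tosh and Hsu(2020)]{tosh20} C.~Tosh and D.~Hsu. Diameter-based interactive structure discovery. In \emph{AISTATS}, 2020.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Discussion, Limitations, and Future Work}\label{app:discussion}

\paragraph{On very small qualification rates.} Some condition on $\alpha$ is needed when $\beta$ is unknown. Suppose that $\HH$ contains the empty rule and a rule $h$ with $D(h)>2\epsilon$. Under $h$, the first $n$ records are all zero with probability at least $1-n\beta$. A learner that is correct for every $\beta>0$ therefore cannot stop with an accurate output under the empty rule, except with probability $\delta$. We have not tried to optimize the bound for $0<\alpha<2\epsilon$.

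\paragraph{Limitations and future work.} Like \citet{mansouri26}, we assume that a rule in $\HH$ determines the qualification state. We count queries and agents, and make no claim about running time. Under feature-dependent bias, the firm needs a valid lower bound on the rates. Propositions~\ref{prop:poly} and~\ref{prop:sep} match only up to logarithmic factors. Finally, under uniform bias our gap for limited pools is nearly quadratic in $\Lambda$. We do not know whether it can be larger as a function of $\Lambda$.

\section{Additional Related Work}\label{app:related}

Estimating $\beta$ from the frequency of recorded positives in a region believed to be positive is due to \citet{elkan08}, and \citet{mansouri26} do this in a separate preliminary phase. Proposition~\ref{prop:audit} instead lets the active learner find the region.

Repeating a query to remove non-persistent noise is analyzed by \citet{kaariainen06}. \citet{hanneke15} emulate repetition with the partition induced by a finite cover of $\HH$, and Proposition~\ref{prop:twins} uses their partition. The logarithm in Proposition~\ref{prop:tight}(ii) is a one-sided version of a familiar effect in noisy decision trees \citep{feige94}.

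The splitting claim in the proof of Proposition~\ref{prop:poly} is a weighted form of the lower bound of \citet{dasgupta05}. \citet{tosh20} combine splitting with multiplicative weights under Massart noise, and \citet{price23} give an agnostic active learner that is competitive up to a factor $\log|\HH|$. The quadratic cost of distinguishing nearby label frequencies, which appears in Proposition~\ref{prop:sep}(i), also drives the lower bounds of \citet{hanashiro26} for multi-distribution learning.

\section{Summary of Notation}\label{app:notation}

\begin{center}
\begin{tabular}{cl}
\toprule
Notation & Description\\
\midrule
$D$ & Feature distribution\\
$\HH,\ d,\ h^*$ & Class of rules, its VC dimension, and the true rule\\
$y,\ \hat y$ & Qualification state and recorded label\\
$\alpha$ & Qualification rate\\
$\beta,\ b$ & (Lower bound on the) recognition rate, and the firm's guess of it\\
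$\theta$ & Disagreement coefficient\\
$\Lambda_\beta,\ \Lambda$ & Optimal number of queries with and without bias\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs for Section~\ref{sec:results}}\label{app:proofs}

We use the following standard results. A procedure that \emph{aborts} outputs the empty rule.

\begin{fact}[Relative deviations; \citealp{haussler92}]\label{fact:vc}
There is an absolute constant $C_0\ge2$ for which the following holds with $N(r,\delta)=\lceil C_0(d\ln\frac2r+\ln\frac2\delta)/r\rceil$. Let $\mathcal A$ consist of the sets $h\setminus h'$ and $h\sd h'$ for $h,h'\in\HH$, together with one further fixed set. (This family has VC dimension $O(d)$.) Let $r\in(0,1]$, and let $\hat\mu$ be the empirical distribution of at least $N(r,\delta)$ independent draws from $\mu$. With probability at least $1-\delta$, every $S\in\mathcal A$ satisfies $\mu(S)\le2\hat\mu(S)+r$ and $\hat\mu(S)\le2\mu(S)+r$.
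\end{fact}

\begin{fact}[Counting]\label{fact:count}
By Sauer's lemma, $\HH$ induces at most $(u+1)^d$ labelings of $u$ points. The dual class has VC dimension below $2^{d+1}$ \citep{assouad83}. Hence, for finite $\HH'\subseteq\HH$, the vector $(h(x))_{h\in\HH'}$ takes at most $(|\HH'|+1)^{2^{d+1}}$ values as $x$ varies.
\end{fact}

\begin{fact}[Tail bounds]\label{fact:tail}
Let $X$ be binomial with mean $\nu$. Then $\PP(X\le\nu/2)\le e^{-\nu/8}$; $\PP(X\ge2\nu')\le e^{-\nu'/3}$ for $\nu'\ge\nu$; and $\PP(X\ge a)\le e^{-\nu}(e\nu/a)^a$ for $a>\nu$. For the average $\bar W$ of $L$ independent copies of a variable $W\ge0$, and $t>0$, we have $\PP(\bar W\le\EE W-t)\le\exp(-Lt^2/(2\EE W^2))$ \citep{maurer03}.
\end{fact}

\subsection{Proofs of Lemmas~\ref{lem:stats} and~\ref{lem:thin}}

\begin{proof}[Proof of Lemma~\ref{lem:stats}]
For every set $S$ we have $\PP(x\in S,\hat y=1)=\beta D(S\cap h^*)$, which gives (i) and (ii). Part (iii) follows from $\mu(h\sd h^*)=\mu(h)-\mu(h^*)+2\mu(h^*\setminus h)$.
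\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
We may assume that no agent is queried twice. Simulate the given learner. At each of its queries, make the query with probability $\lambda$, and otherwise answer $0$ without making it. The answers have the law of records with rates $\lambda\beta(\cdot)$. The expected number of real queries is at most $\lambda n$. Abort if their number would exceed $\lambda n/\delta$, which has probability at most $\delta$ by Markov's inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cal}}

\begin{proof}
Let $T=\lceil\log_2(13/\epsilon)\rceil$, $\delta'=\delta/(4T)$, and $V_0=\HH$. For $t=1,\dots,T$, put $r_t=2^{-t}$ and $R_t=\DIS(V_{t-1})$, and do the following.
\begin{enumerate}
\item Draw $N(r_t,b\delta')$ agents without querying them, and let $\hat D_t$ be their empirical distribution. Set
\[
p_t=\min\{1,\,2\hat D_t(R_t)+r_t\},\qquad \kappa_t=d\ln\frac{2p_t}{r_t}+\ln\frac2{\delta'},\qquad m_t=\Big\lceil\frac{4C_0\kappa_t}{b\,r_t}\Big\rceil .
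\]
\item Draw $m_t$ new agents. Abort if more than $2m_tp_t$ of them lie in $R_t$. Otherwise query those in $R_t$.
\item Among the rules in $V_{t-1}$ that accept all recorded positives of step 2, let $h_t$ minimize $\hat D_t(h)$. Abort if there is no such rule.
\item Set $V_t=\{h\in V_{t-1}:\hat D_t(h\sd h_t)\le6r_t\}$.
\end{enumerate}
The output is $h_T$. Let $G$ be the event that, in every executed round, $\hat D_t$ satisfies the conclusion of Fact~\ref{fact:vc} with $r=r_t$ and the additional set $R_t$. Since $R_t$ is determined before step 1, $\PP(G)\ge1-b\delta/4$.

\emph{Part (i):} Let $b\le\beta$. Condition on the history through step 1 of round $t$. Suppose that $h^*\in V_{t-1}$ and that $\hat D_t$ satisfies the conclusion of Fact~\ref{fact:vc}. Then $D(R_t)\le p_t$. Also $p_t\ge r_t$, so $m_tp_t\ge4C_0\kappa_t\ge3\ln(1/\delta')$. By Fact~\ref{fact:tail}, step 2 aborts with probability at most $\delta'$. Step 3 does not abort, because $h^*$ is feasible.

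We claim that, except with a further probability $2\delta'$,
\begin{equation}\label{eq:fn}
D(h^*\setminus h_t)\le r_t .
\end{equation}
Both rules lie in $V_{t-1}$, so $h^*\setminus h_t\subseteq R_t$, and the claim is immediate if $D(R_t)\le r_t$. Otherwise, consider the agents of step 2 with $x\in R_t$ and $\xi\le\beta$. Their number is binomial with mean
\[
\nu=m_t\beta D(R_t)\ge\frac{4C_0\kappa_tD(R_t)}{r_t}\ge\max\Big\{2N\Big(\frac{r_t}{D(R_t)},\delta'\Big),\ 8\ln\frac1{\delta'}\Big\}.
\]
Except with probability $\delta'$, there are thus at least $N(r_t/D(R_t),\delta')$ of them. Given their number, their features are independent with law $D(\cdot\mid R_t)$. Every qualified agent among them is a recorded positive, so none lies in $h^*\setminus h_t$. Fact~\ref{fact:vc} now gives $D(h^*\setminus h_t\mid R_t)\le r_t/D(R_t)$ except with probability $\delta'$, which proves \eqref{eq:fn}.

By \eqref{eq:fn}, $\hat D_t(h^*\setminus h_t)\le3r_t$. Since $\hat D_t(h_t)\le\hat D_t(h^*)$, Lemma~\ref{lem:stats}(iii) gives $\hat D_t(h_t\sd h^*)\le6r_t$. Hence $h^*\in V_t$ and $D(h_t\sd h^*)\le13r_t$. By induction, the output has error at most $13r_T\le\epsilon$, except with probability $b\delta/4+3T\delta'\le\delta$.

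\emph{Part (ii):} Let $b$ be arbitrary and suppose that $G$ holds. Step 4 ensures that $V_t\subseteq B(h_t,13r_t)$, whether or not $h^*\in V_t$. For $t<T$ we have $13r_t>\epsilon$, so $D(R_{t+1})\le13\theta r_t=26\theta r_{t+1}$. Also $D(R_1)\le2r_1$. Therefore $p_t\le4D(R_t)+3r_t\le107\,\theta r_t$ in every executed round. Round $t$ makes at most $2m_tp_t=O(\theta(d\ln(2\theta)+\ln\frac1{\delta'})/b)$ queries, and we sum over the $T$ rounds.

\emph{Part (iii):} Since $p_t\le1$ and $\ln(1/b)\le1/b$, round $t$ draws $O((d\ln\frac2{r_t}+\ln\frac1{\delta'})/(br_t))$ agents. Summing over $t$ and using $\ln T=O(\ln\frac1\epsilon)$ gives the claim.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:audit} and Corollary~\ref{cor:main}}

\begin{proof}
Let $k=\lceil4\ln(1/\delta')\rceil$. For $b=1,\frac12,\frac14,\dots$, run the procedure on new agents to obtain a rule $h$, and then query two batches.
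\begin{enumerate}
\item Draw $\lceil2k/(b\epsilon)\rceil$ new agents, and query the first $k/b$ that $h$ accepts, or all that it accepts if there are fewer.
\item Draw $k/b$ new agents, and query all of them.
\end{enumerate}
The guess $b$ \emph{passes} if either batch contains at least $2k$ recorded positives. At the first guess that passes, run the procedure once more with this guess on new agents, and return its output.

\emph{Guesses that are too large.} Let $b>\beta$ and $\lambda=\beta/b$. The count in each batch is stochastically dominated by a binomial with mean $k\lambda$. By Fact~\ref{fact:tail} and $\lambda e^{1-\lambda}\le1$, it reaches $2k$ with probability at most
\[
(\lambda^2e^{2-\lambda}/4)^k\le(e\lambda/4)^k\le\lambda\delta'.
\]
The values of $\lambda$ over all guesses $b>\beta$ sum to less than $2$. Hence some such guess passes with probability at most $4\delta'$. If the guess that passes is at most $\beta$, the final run has error at most $\epsilon$ except with probability $\delta'$.

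\emph{A guess that passes.} Suppose that $\alpha\ge2\epsilon$, and let $b^*$ be the largest guess not exceeding $\beta/8$. If $b^*$ is reached, its rule $h$ has error at most $\epsilon$ except with probability $\delta'$. In that case
\[
D(h\cap h^*)\ge\alpha-\epsilon\ge\epsilon\ge D(h\setminus h^*).
\]
Thus $D(h)\ge\epsilon$, and the first batch is full except with probability $e^{-k/4}\le\delta'$. By Lemma~\ref{lem:stats}(ii), each of its agents is a recorded positive with probability at least $\beta/2$. The count in a full batch has mean at least $4k$, so it is below $2k$ with probability at most $e^{-k/2}\le\delta'$.

If $\alpha<2\epsilon$, let $b^*$ be the largest guess not exceeding $\alpha\beta/4$. The count in the second batch then has mean at least $4k$. In both cases, the search continues beyond $b^*$ with probability at most $3\delta'$.

\emph{The number of queries.} All runs, including the final one, respect their bounds $Q/b$ except with probability $\sum_bb\delta'+\delta'\le3\delta'$. Outside events of total probability $(4+1+3+3)\delta'=\delta$, the output is therefore accurate and the number of queries is at most $3(Q+2k)/b^*$. Since $b^*>\beta/16$ in case (i) and $b^*>\alpha\beta/8$ in case (ii), the proposition follows.

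For Corollary~\ref{cor:main}, use the procedure of Proposition~\ref{prop:cal} with confidence parameter $\delta'$. Guess $b$ draws $O((d\ln\frac1\epsilon+\ln\frac1\delta)/(b\epsilon))$ agents, and we sum over $b\ge b^*$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:twins} and Corollary~\ref{cor:opt}}

\begin{proof}
Let $K=\lceil\ln(4n/\delta)/b\rceil$, $\eta=\delta/(4m(K+1))$, and $u=N(\eta,\delta/4)$. Draw $u$ agents, and form $\HH'\subseteq\HH$ by choosing one rule for each labeling that $\HH$ induces on them. Let $h^\circ\in\HH'$ be the rule with the same labeling as $h^*$. By Fact~\ref{fact:vc}, $D(h^\circ\sd h^*)\le\eta$ except with probability $\delta/4$. Partition $\mathcal X$ into cells according to the vector $(h(x))_{h\in\HH'}$. By Fact~\ref{fact:count}, there are at most $J=((u+1)^d+1)^{2^{d+1}}$ cells.

Draw a pool $x_1,\dots,x_m$ for $A$. For each $i$, draw new agents until $K$ of them fall in the cell of $x_i$, and call these the \emph{twins} of agent $i$. A cell of mass $p>0$ contains $x_i$ with probability $p$, and then each twin takes $1/p$ draws on average. The expected total number of draws is thus at most $mKJ$. Abort if it would exceed $4mKJ/\delta$, which has probability at most $\delta/4$. The whole pool has at most $u+m+4mKJ/\delta\le(2m/(b\delta))^{2^{O(d)}}$ agents.

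Now run $A$. When it queries agent $i$, query the $K$ twins, and answer $1$ if any of them is a recorded positive. This takes at most $nK$ queries.

We bound the remaining failure events in the process without the abort. Given $\HH'$, each $x_i$ and each twin has marginal law $D$. If $D(h^\circ\sd h^*)\le\eta$, then except with probability $m(K+1)\eta=\delta/4$ none of them lies in $h^\circ\sd h^*$. Since $h^\circ$ is constant on cells, every agent $i$ then has the same qualification state as its twins.

Consider the run of $A$ on the true labels of $x_1,\dots,x_m$. Its queries are independent of the twins' variables $\xi$. Except with probability $n(1-\beta)^K\le\delta/4$, each agent it queries has a twin with $\xi\le\beta$. Outside these four events, the simulated run receives the same answers as this run, which proves the proposition.

In Corollary~\ref{cor:opt}, the lower bound is Lemma~\ref{lem:thin} with $\beta(\cdot)\equiv1$ and $\lambda=\beta$. The upper bound is the proposition with $b=\beta$ and confidence parameter $\delta/2$. For unknown $\beta$, apply the proposition with parameter $\delta/22$ to a learner attaining $\Lambda(\epsilon,\delta/22)$. Then use Proposition~\ref{prop:audit} with $Q=2n'\ln(88n'/\delta)$.
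\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{proof}
\emph{Part (i):} Let $D$ be uniform on a grid with $d$ rows of $q$ cells. Let $\HH$ consist of the rules that accept exactly one cell in each row, and let $\epsilon=1/(4q)$. The VC dimension is $d$. Changing one row moves a rule by $2/(qd)\le\epsilon$, so every ball of radius above $\epsilon$ has disagreement region $\mathcal X$. Hence $\theta=4q$.

Draw $h^*$ uniformly, and consider a learner with unbiased labels and at most $qd/100$ queries. Call a row \emph{open} while its qualified cell is unqueried and fewer than $q/2$ of its cells have been queried. In an open row, the qualified cell is conditionally uniform over more than $q/2$ candidates. The expected number of rows closed by finding this cell is thus at most $d/50$, and at most $d/50$ rows are closed by the count.

Call a row \emph{solved} if the output errs on a mass below $1/(qd)$ within it. An output solves a row for at most one candidate, so a row that is open at the end is solved with conditional probability at most $2/q\le1/8$. The expected number of solved rows is at most $d/25+d/8<d/6$. Error at most $\epsilon$ requires $3d/4$ solved rows, which has probability at most $2/9$. So $\Lambda(\epsilon,\frac12)>qd/100$, and Lemma~\ref{lem:thin} gives $\Lambda_\beta(\epsilon,\frac14)\ge qd/(400\beta)$.

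Conversely, query $\lceil\ln(32)/\beta\rceil$ agents in each cell, and accept the cells with a recorded positive. A large pool contains enough agents except with probability $1/8$. The expected error is then at most $1/(32q)$, so the error exceeds $\epsilon$ with probability at most $1/8$.

\emph{Part (ii):} Let $D$ be uniform on $d$ cells, let $\HH$ contain all sets of cells, and let $\epsilon=1/(3d)$. With unbiased labels and a large pool, one query per cell suffices. An output with error at most $\epsilon$ determines $h^*$.

Draw $h^*$ uniformly, let the bias be $\frac12$, and allow $(d\log_2d)/16$ queries. With probability $1-o(1)$, at least $d/4$ cells are unqualified. At most $d/8$ cells receive more than $\frac12\log_2d$ queries. Hence, with probability $1-o(1)$, at least $d/8$ cells end with no recorded positive and at most $\frac12\log_2d$ queries.

Given the pool and the answers, the cells are independent. A cell with $j$ negative records and no positive one is qualified with probability $2^{-j}/(1+2^{-j})\in[2^{-j-1},\frac12]$. The learner therefore identifies $h^*$ with probability at most $o(1)+(1-\frac1{2\sqrt d})^{d/8}=o(1)$. Lemma~\ref{lem:thin} with $\lambda=2\beta$ and $\delta=\frac14$ completes the proof.
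\end{proof}

\subsection{Proof of Proposition~\ref{prop:poly}}

\begin{proof}
Let $\eta=P^{-c}$ for an absolute constant $c\ge1$, so that $\eta\le\epsilon$, and set
\[
u=N(\eta,\delta/4),\qquad T=\Big\lceil\frac{32n}b\ln\frac{4(u+1)^{2d}}\delta\Big\rceil,\qquad L=\Big\lceil8m\ln\frac{4T}\delta\Big\rceil .
\]
Then $T=O(c\,nd\ln(P)/b)$ and $TL=O(c^2P^4)$. Since $P\ge2/\delta\ge4$, we can fix $c$ so that $TL\eta\le\delta/4$.

Draw $u$ agents, with empirical distribution $\hat D$, and form $\HH'$ and $h^\circ$ as in the proof of Proposition~\ref{prop:twins}. Call a pair $\{h,h'\}\subseteq\HH'$ an \emph{edge} if $\hat D(h\sd h')>5\epsilon$. We condition on the event of Fact~\ref{fact:vc}, which fails with probability at most $\delta/4$. The endpoints of an edge are then more than $2\epsilon$ apart under $D$, all other pairs are at most $11\epsilon$ apart, and $D(h^\circ\sd h^*)\le\eta$.

\emph{The procedure.} Start with weights $w(h)=1$ on $\HH'$, and give an edge $\{h,h'\}$ the weight $\sqrt{w(h)w(h')}$. Say that $(x,y)$ \emph{cuts} an edge if one of its endpoints $h$ has $h(x)\ne y$. Say that $x$ \emph{splits} if each of $(x,0)$ and $(x,1)$ cuts at least a fraction $1/(8n)$ of the total edge weight. If that total is zero, every $x$ splits.

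Repeat the following $T$ times. Draw $L$ new agents and query the first one whose feature $x$ splits, aborting if there is none. If $\hat y=1$, set $w(h)=0$ for all $h$ that reject $x$. If $\hat y=0$, multiply $w(h)$ by $1-b/2$ for all $h$ that accept $x$. At the end, output a rule $\hat h$ of maximum weight. This uses $T$ queries and $u+TL=P^{O(1)}$ agents.

\emph{Splitting features are common.} We claim that, for any weights, the splitting features have mass at least $1/(8m)$. Suppose not, and let $A$ be the learner in the hypothesis. With probability at least $\frac78$, its pool contains no splitting feature. Each $x$ in such a pool has a label $y(x)$ that cuts less than a fraction $1/(8n)$ of the edge weight. Run $A$ with the answers $y(x)$.

Independently, draw an edge with probability proportional to its weight, and take a uniformly random endpoint as the true rule. With probability at least $\frac78$, none of the $n$ answers cuts the edge. The run then coincides with the run of $A$ under either endpoint, and its output has error above $\epsilon$ for at least one of them. So $A$ fails with probability at least $\frac12(\frac78)^2>\frac13$ for some true rule, a contradiction.

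By the claim, the procedure aborts with probability at most $Te^{-L/(8m)}\le\delta/4$.

\emph{The potential.} Except with probability $TL\eta\le\delta/4$, none of the $TL$ agents lies in $h^\circ\sd h^*$. We may therefore analyze the process in which the records are generated from $h^\circ$, with the same features and variables $\xi$. In this process $w(h^\circ)>0$ throughout. Define
\[
\Psi=\sum_{\text{edges }\{h,h'\}}\frac{\sqrt{w(h)w(h')}}{w(h^\circ)},
\]
and set $\Psi=0$ after an abort. Consider a query at $x$. The term of an edge not cut by $(x,h^\circ(x))$ is unchanged. For an edge that is cut, there are two cases.
\begin{itemize}
\item If $h^\circ(x)=0$, then $\hat y=0$, and the term is multiplied by at most $\sqrt{1-b/2}\le1-b/4$.
\item If $h^\circ(x)=1$, the term becomes zero with probability $\beta(x)\ge b$, and is otherwise multiplied by at most $1/(1-b/2)$. The expected factor is at most $(1-b)/(1-b/2)\le1-b/2$.
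\end{itemize}
Since $x$ splits, each step multiplies $\EE\Psi$ by at most $1-b/(32n)$. Initially $\Psi\le(u+1)^{2d}$, so after $T$ steps $\PP(\Psi\ge1)\le\delta/4$. If $\{\hat h,h^\circ\}$ were an edge, its term would be $\sqrt{w(\hat h)/w(h^\circ)}\ge1$. Outside four events of probability at most $\delta/4$ each, the error of $\hat h$ is thus at most $11\epsilon+\eta\le12\epsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sep}}

\begin{proof}
Let $q=2^\ell$ be large, and let $\epsilon=1/(16q^2)$. We treat both parts together, with a parameter $s=q$ for $D_1$ and $s=2$ for $D_2$.

\emph{The instance.} With probability $1-\epsilon$, an agent is \emph{ordinary}, and its feature is a uniformly random cell in $\{0,1\}^{2\ell}$. There are $q^2$ cells. With probability $\epsilon$, its feature is a pair $(g,z)$. Here the group $g$ is uniform on $\{1,\dots,2\ell\}$, and $z\in\{0,1\}^{2^q}$ has independent coordinates with $\PP(z_j=0)=1/s$. In part (ii), the ordinary agents count as one more group.

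For a cell $c$ and an index $j\le2^q$, the rule $h_{c,j}$ accepts the cell $c$, rejects all other cells, and satisfies
\[
h_{c,j}(g,z)=\begin{cases}1&\text{if }c_g=0,\\ z_j&\text{if }c_g=1.\end{cases}
\]
Let $\HH$ be the class of these rules. Since $|\HH|\le q^22^q$, we have $d\le2q$. Within one group, $\HH$ shatters any $q$ vectors $z$ whose coordinates run through all of $\{0,1\}^q$, so $d\ge q$. Rules with different values of $c$ are at distance at least $2(1-\epsilon)/q^2>24\epsilon$. An output with error at most $12\epsilon$ therefore determines $c$, and we regard it as a guess of $c$.

\emph{Unbiased labels.} Let $t=\lceil s\ln(40\ell)\rceil$. A pool of $16\ell t/\epsilon$ agents contains $t$ agents from each of the $2\ell$ groups, except with probability $2\ell e^{-t}\le\frac1{20}$. Query these agents, and set $\hat c_g=1$ if an unqualified one is found in group $g$. Then $\hat c=c$ except with a further probability $2\ell(1-1/s)^t\le\frac1{20}$. The rule that accepts only the cell $c$ has error at most $\epsilon$. The number of queries is $2\ell t=O(s\ln q\ln\ln q)$, as claimed.

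\emph{Biased labels.} We first take constant rates. In part (i), let $\beta(x)=\frac34$ everywhere. In part (ii), let $\beta(x)=\frac38$ on the groups $g$ with $c_g=0$, and $\beta(x)=\frac34$ elsewhere. Draw $c$ and $j$ uniformly and independently. We show that a learner with $k=\lfloor qs/100\rfloor$ queries and a pool of $M=\lfloor\exp(2^{q/2})\rfloor$ agents guesses $c$ with probability at most $\frac14$. Since $d\le2q$, this covers all pools in the statement. We may assume that the learner is deterministic and queries exactly $k$ distinct agents.

\emph{Step 1: The vectors $z$ do not help.} Fix the cell or group of every agent in the pool, leaving the vectors $z$ random. Fix $c$, a sequence $I$ of $k$ distinct agents, and answers $a\in\{0,1\}^k$. Let $W_j$ be the probability that the agents in $I$ have the records $a$, given the features and the true rule $h_{c,j}$. It depends only on the $j$th coordinates of their vectors. Hence $W_1,\dots,W_{2^q}$ are independent and identically distributed.

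Their mean $\omega(c,I,a)$ is the probability of $a$ in the following \emph{averaged model}. All records are independent. An agent in a group with $c_g=1$ is a recorded positive with probability $\frac34(1-\frac1s)$, and all other agents behave as in the real model.

The variable $W_j$ is a product of $k$ independent factors. Each is a constant, or $\frac34z_j$, or $1-\frac34z_j$. For $\frac34z_j$, the ratio of the second moment to the squared mean is $1/(1-\frac1s)\le1+\frac2s$. The factor $1-\frac34z_j$ has mean at least $\frac14$ and variance at most $\frac9{16s}$, so its ratio is at most $1+\frac9s$. Therefore
\[
\EE W_j^2\le e^{9k/s}\,\omega^2\le e^{0.09q}\,\omega^2\le2^{q/4}\,\omega^2 .
\]
By Fact~\ref{fact:tail}, the inequality
\begin{equation}\label{eq:dom}
2^{-q}\sum_jW_j\ \ge\ 0.9\,\omega(c,I,a)
\end{equation}
fails with probability at most $\exp(-2^{3q/4}/200)$. (It always holds if $\omega=0$.) There are at most $q^2(2M)^k=\exp(O(q^22^{q/2}))$ triples $(c,I,a)$. With probability $1-o(1)$ over the pool, \eqref{eq:dom} thus holds for all of them.

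Fix such a pool. The answers $a$ determine the sequence $I$ of agents that the learner queries. The left side of \eqref{eq:dom} is then the real probability of receiving $a$, given $c$, and $\omega(c,I,a)$ is the corresponding probability in the averaged model. So the learner's real failure probability is at least $0.9$ times its failure probability in the averaged model on the same pool.

\emph{Step 2: The averaged model.} Let $\PP_c$ be the law of the answers in the averaged model. Let $\PP'_c$ be the same law, except that all ordinary agents have record $0$. Define $\PP_0$ by giving all ordinary agents record $0$, and letting every other agent be a recorded positive with probability $\frac34$ in part (i) and $\frac38$ in part (ii).

In part (ii), $\PP'_c=\PP_0$. In part (i), we bound the Kullback--Leibler divergence of each answer by its $\chi^2$ divergence and use the chain rule:
\[
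\mathrm{KL}(\PP'_c\,\|\,\PP_0)\le k\,\frac{(3/(4q))^2}{3/16}=\frac{3k}{q^2}\le0.03 .
\]
By Pinsker's inequality, the total variation distance is at most $\frac18$ in both parts.

Let $E_c$ be the event that the learner neither queries an agent in cell $c$ nor guesses $c$. The law $\PP_0$ does not depend on $c$, so the average of $\PP_0(E_c)$ over $c$ is at least $1-(k+1)/q^2\ge0.98$. The laws $\PP_c$ and $\PP'_c$ give the same probability to every answer sequence in $E_c$. The failure probability in the averaged model is thus at least $0.98-\frac18>0.85$. By Step 1, the real failure probability is at least $0.765-o(1)\ge\frac34$ for large $q$.

\emph{Step 3: General rates.} Let $\lambda=4\beta/3$ in part (i) and $\lambda=8\beta/3$ in part (ii), so that the rates $\lambda\beta(\cdot)$ are those in the statement. Suppose that a learner with $n$ queries succeeds with probability $\frac12$ under these rates. Lemma~\ref{lem:thin} with $\delta=\frac1{10}$ gives a learner with the same pool and at most $10\lambda n$ queries that succeeds with probability $0.4>\frac14$ under the constant rates. Hence $10\lambda n>k$, and $n=\Omega(qs/\beta)$. This is $\Omega(d^2/\beta)$ for $s=q$ and $\Omega(d/\beta)$ for $s=2$.
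\end{proof}

\end{document}
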